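# Half a Neighborhood: The Exact Label Exponent of Efficient Compatibility Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Label propagation with arbitrary class interactions needs a compatibility matrix. Kumar, Langton and Gatterbauer proposed to learn this matrix from the sparsely labeled graph itself. How sparse may the labels be if learning has to be fast and correct on every graph? We answer this question for labels drawn from the Markov network that underlies belief propagation. Suppose that each label is revealed with probability $f$, and that the graph has $m$ well-separated edges whose endpoints have degree at most $2h$, where $h\ge2$. We give a linear-time estimator with error $O((mf^{h+2})^{-1/2})$, which reads only about half of a neighborhood at a time. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time estimator improves this rate by any power of $m$. On the same hard graphs, unlimited computation nearly attains $(mf^2)^{-1/2}$. We thus determine the exact exponent of a statistical–computational gap, from a worst-case assumption, for a model with a constant number of parameters.

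## 1 Introduction

Belief propagation and its linearizations classify nodes with the help of a $k\times k$ matrix $H$ that says which classes attract each other. Kumar, Langton and Gatterbauer [1] showed that $H$ need not be supplied by an expert. They compress a sparsely labeled graph into a few small matrices of path counts and fit $H$ to this sketch. Their analysis concerns random graphs with planted classes. It leaves open how many labels are needed in general, and whether a small sketch can always extract what the labels contain.

**Example 1.1 (Degree six).** Take a graph in which every node has six neighbors, and reveal a fraction $f$ of the labels. Labeled edges appear once the graph has about $f^{-2}$ nodes. They determine $H$, but the likelihood that decodes them involves a partition function. Pseudo-likelihood avoids the partition function, but it uses nodes that are labeled together with all their neighbors. These appear only at about $f^{-7}$ nodes. We will see that $f^{-5}$ nodes suffice in linear time.

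**Our contribution.** We study the following problem. Let $\mathcal H$ be the set of symmetric positive $k\times k$ matrices with $H(1,1)=1$ and $|\log H(a,b)|\le\beta$. The condition on $H(1,1)$ only fixes a scale.

**Problem 1.2 (Compatibility estimation).** A known simple graph $G=(V,E)$ with $n$ nodes is labeled once according to
$$\mathbb P_H(x)\propto\prod_{uv\in E}H(x_u,x_v),\qquad H\in\mathcal H .$$
Each label is revealed independently with known probability $f$. Find $\hat H$ with small error $\mathrm{err}=\max_{a,b}|\log\hat H(a,b)-\log H(a,b)|$.

Nodes of high degree can be almost frozen by their neighbors, so we measure the graph by its low-degree part. Call an edge *light* if both endpoints have degree at most $2h$. Its *neighborhood* consists of its endpoints and all their neighbors. Let $m$ be the largest number of light edges with pairwise disjoint neighborhoods. If the maximum degree $d$ is at most $2h$, then $m=\Theta(|E|)$. Call $G$ *$\varepsilon$-sparse* if $n\le m^{1+\varepsilon}$ and $d\le m^{\varepsilon}$.

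**Theorem 1.3 (Main result).** Fix an integer $h\ge2$.

**(a) Linear time.** For all fixed $k,\beta$, there is an estimator that uses $O(n+|E|)$ arithmetic operations and satisfies, for every graph and every $H\in\mathcal H$,
$$\mathbb E\,\mathrm{err}^2\le \frac{C}{mf^{h+2}}.$$

**(b) Polynomial time.** There are $k$, $\beta$ and $c>0$ such that the following holds for all rational $\alpha,\varepsilon\in(0,1)$. Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time estimator achieves
$$\mathrm{err}\le c\min\{1,\;m^{-\varepsilon}(mf^{h+2})^{-1/2}\}\qquad\text{at } f=m^{-\alpha}$$
with probability $2/3$ for all $H\in\mathcal H$ and all sufficiently large $\varepsilon$-sparse graphs.

**(c) Unlimited time.** For all fixed $k,\beta,\varepsilon$, some estimator achieves $\mathrm{err}=O(m^{3\varepsilon/2}(mf^2)^{-1/2})$ with probability $0.9$ on every $\varepsilon$-sparse graph.

Up to factors $n^{O(\varepsilon)}$, the number of labels required for consistent estimation on $\varepsilon$-sparse graphs is therefore as follows.

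| Estimator | Labels | $2h=4$ | $2h=10$ |
|---|---|---|---|
| Unlimited time | $n^{1/2}$ | $n^{1/2}$ | $n^{1/2}$ |
| **Best in polynomial time** | $n^{1-1/(h+2)}$ | $n^{3/4}$ | $n^{6/7}$ |
| Using fully labeled neighborhoods | $n^{1-1/(2h+1)}$ | $n^{4/5}$ | $n^{10/11}$ |

Part (b) covers every efficient method, including those that use long paths or spectral information.

**Summary of approach.** The odds between two classes at a node are a product with one factor per neighbor. We move half of the factors to the other side of this identity. One further neighbor turns the identity into an equation with a unique, stable root. Each term then involves the node, $h$ neighbors, and that further neighbor, which explains the exponent $h+2$.

For the converse, we show that a change of $H$ can be hidden from any $h+1$ labels by changing the environment of a light edge. We then build a graph that produces the changed environment exactly when a given formula is satisfiable. Secret sharing ensures that the other labels do not disclose which case holds.

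**Outline.** Section 2 reviews related work. Section 3 gives the split identity, Section 4 the estimators, and Section 5 the lower bound. Proofs are in the appendix.

## 2 Formal setup and related work

We write $\|\cdot\|$ for the largest absolute entry, $e_b$ for a unit vector, and $J=\log H$ entrywise. Constants $c,C>0$ depend only on $h,k,\beta$ and may change between lines. We assume $m\ge1$.

### 2.1 Path statistics

The estimators of [1] compare non-backtracking path counts with powers of a doubly stochastic $H$. On a tree, such an $H$ is both the edge potential and the matrix of neighbor frequencies. On a graph with cycles, these two matrices can differ.

**Contrast to our work.** We estimate the potential on an arbitrary graph. We keep the design of [1], in which a sketch of constant size is computed first and optimized over afterwards. Our lower bound concerns worst-case graphs and does not conflict with their results for random ones.

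### 2.2 Estimation from one sample

Besag introduced pseudo-likelihood and the device of conditioning on everything outside a separated set [2]. Guarantees for a single Ising sample were proved by Chatterjee [3] and by Dagan, Daskalakis, Dikkala and Kandiros [4].

**Contrast to our work.** These results assume that all labels are observed.

### 2.3 Missing data and low-order statistics

Hamilton, Koehler and Moitra [5] and Goel, Kane and Klivans [6] learn Markov networks from many independent samples with erasures. For Ising models of $\ell_1$-width $\lambda$, the sample bound of [6] has a factor $\exp(O(\lambda/f))$, and its authors ask for a better dependence on the erasure rate. Jayakumar et al. [7] learn Ising couplings from statistics whose order is linear in the width and logarithmic in the inverse accuracy.

**Contrast to our work.** Our order $h+2$ does not depend on the accuracy or on the strength of the interactions, and we prove it optimal. Sharing a likelihood ratio between the two sides of an identity is the idea behind Bennett's acceptance ratio method [8]. We divide the ratio by neighbors in order to lower the order of the statistics.

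### 2.4 Hardness of estimation

Montanari [9] and Bresler, Gamarnik and Shah [10] proved that recovering parameters from sufficient statistics is hard. Moitra, Mossel and Sandon [11] embed computations in networks with hidden nodes to obtain cryptographic hardness. Blanc, Koch, Strassle and Tan [12] derive tradeoffs between time and samples from NP-hardness for specially built concept classes. As in our reduction, their simulated data need to look valid only to a learner with few observations.

**Contrast to our work.** In [9, 10], the estimator receives only a vector of moments, and the number of parameters grows. Our estimator sees all revealed labels, so the reduction must reproduce their whole joint law. The hiding step follows the ideas of zero-knowledge PCPs [13] and private circuits [14]. We also use standard constructions with graph cores [15]. The versions needed here are proved below.

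## 3 Properties of light edges

Greedily choose a maximal family $\mathcal M$ of light edges $uv$ with disjoint neighborhoods. A neighborhood has at most $4h$ nodes, so $|\mathcal M|\ge m/(4h)$. Let $\xi$ denote the labels of all nodes that are not endpoints of these edges. Given $\xi$, the pairs $(x_u,x_v)$ are independent, and each pair takes each of its $k^2$ values with probability at least $c$.

The freedom of the single label $x_v$ is enough to detect any error in the parameters.

**Lemma 3.1 (One free neighbor).** For $\nu\in\mathbb Z_{\ge0}^k$ and $\delta\in\mathbb R^k$, we have $\max_b|\langle\delta,\nu+e_b\rangle|\ge\|\delta\|/2$.

Define $r_a^*(b)=J(a,b)-J(1,b)$. These vectors determine $J$, because
$$J(a,b)=r_a^*(b)+r_b^*(1).\tag{1}$$
We have $r_1^*=0$. Fix a class $a\ne1$ and write $r^*=r_a^*$.

For $uv\in\mathcal M$, split the neighbors of $u$ into sets $S$ and $S'$ of size at most $h$. Let $\nu_S$ and $\nu_{S'}$ be their vectors of class counts, and put $\nu=\nu_S+\nu_{S'}$. Define
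$$F_u(r)=\Big(\mathbf 1\{x_u=1\}\,e^{\langle r,\nu_S\rangle}-\mathbf 1\{x_u=a\}\,e^{-\langle r,\nu_{S'}\rangle}\Big)\,\nu ,\tag{2}$$
and let $\bar F(r)$ be the average of $\mathbb E[F_u(r)\mid\xi]$ over $\mathcal M$.

**Proposition 3.2 (Split identity).** There are $c_1,C_1>0$ such that, for every $\xi$ and all $\|r\|\le8\beta$,
$$c_1\|r-r^*\|\le\|\bar F(r)\|\le C_1\|r-r^*\|.$$

## 4 Compatibility estimation

### 4.1 Baseline: likelihood from edge counts

For $a\le b$, let $T_{ab}(x)$ count the edges whose endpoints have classes $a$ and $b$. Then $\mathbb P_H(x)=\exp(\langle J,T(x)\rangle-A(J))$, where $A$ is the log-partition function. Let $\hat T$ be $f^{-2}$ times the same counts over edges with both labels revealed. The baseline maximizes $\langle J',\hat T\rangle-A(J')$ over a grid of spacing $n^{-2}$ in $\log\mathcal H$.

**Proposition 4.1 (Baseline).** With probability at least $0.9$,
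$$\mathrm{err}\le C\Big(\sqrt{\frac{\log n}{m}}+\frac{\sqrt{|E|\,d}}{mf}\Big).$$

This gives Theorem 1.3(c), since $|E|\,d\le m^{1+3\varepsilon}$ on $\varepsilon$-sparse graphs.

The exponent 2 cannot be lowered. On a perfect matching, compare the all-ones matrix with $H(a,b)\propto1+\theta s_as_b$, where $s\ne0$ and $\sum_as_a=0$. Single labels are uniform under both, so the observations have Kullback–Leibler divergence $O(mf^2\theta^2)$.

### 4.2 Split compatibility estimation (SCE)

Write the last factor of (2) as $\nu=\sum_{w\sim u}e_{x_w}$ and expand. Each resulting term depends only on the labels in $\{u,w\}\cup S$ or in $\{u,w\}\cup S'$. These sets have at most $h+2$ nodes.

**Algorithm 4.2 (SCE).** For each class $a\neq1$, do the following.

1. *Summarize.* Keep the terms whose nodes are all revealed, and multiply a term on $j$ nodes by $f^{-j}$. Sum them and divide by $|\mathcal M|$. This gives $\hat F(r)=\sum_\mu \hat C_\mu e^{\langle r,\mu\rangle}$, where $\mu$ ranges over integer vectors with $\|\mu\|_1\le h$. Store the vectors $\hat C_\mu$.
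2. *Optimize.* Set $r_0=0$ and $\varrho_i=2\beta\,2^{-i}$. For $\lceil\log_2n\rceil$ rounds, let $r_{i+1}$ minimize $\|\hat F\|$ over the points of $r_i+\frac{c_1\varrho_i}{4C_1}\mathbb Z^k$ within distance $2\varrho_i$ of $r_i$.

Assemble $\hat J$ from the final vectors using (1).

**Proposition 4.3 (Accuracy of SCE).** SCE satisfies $\mathbb E\,\mathrm{err}^2\le C/(mf^{h+2})$.

### 4.3 Complexity analysis

Finding $\mathcal M$ and the sketch takes $O(n+|E|)$ operations. The sketch has constant size, and each round examines a constant number of points, so the optimization takes $O(\log n)$ operations. We count an evaluation of $\exp$ as one operation; inverse-polynomial precision is enough. Together with Proposition 4.3, this gives Theorem 1.3(a). The constants can be exponential in $h$, $k$ and $\beta$.

## 5 Limits of efficient estimation

We now prove Theorem 1.3(b). Put $D=2h-1$ and $q=2h+1$. The classes, the matrix $H_0$ and the constant $\theta_0$ below depend only on $h$.

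### 5.1 Two compatibility matrices

There are three disjoint kinds of classes.

**Logic classes.** These are the nodes of a fixed graph $\Gamma$. It contains *anchors* $1,\dots,25$, with an edge $ij$ whenever $1\le|i-j|\le2$, and the additional edge $\{1,25\}$. Every other node has one of nine *roles*:

- *Secret variable* and *public variable* each have two nodes, $0$ and $1$.
- *Port* $1$, $2$ and $3$ each have two nodes, $0$ and $1$.
- The four *constraints* $p=0$, $p=1$, $p=p'+p''$ and $p=p'p''$ over $\mathbb F_2$ each have one node per satisfying tuple.

Node $b$ of port $i$ is adjacent to node $b$ of both variable roles, and to every tuple whose $i$-th entry is $b$. Each role also gets its own anchor pair $\{i,26-i\}$, with $2\le i\le10$. All nodes of the role are adjacent to these two anchors.

**Terminal classes.** These form a set $Y=\{0,\dots,K\}$. To choose $K$, consider the functions
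$$P_1(y)=1,\qquad P_2(y)=2^{50y},\qquad P_3(y)=2^{-y^2},$$
and the three families
$$\mathcal F_i=\{P_j/P_i:j\ne i\}\cup\{3^{by}/P_i:1\le b\le q\}.$$
The constant $1$ and the members of these families have the form $2^{ey^2}\lambda^y$, with pairwise distinct $(e,\lambda)$. Their growth rates differ, so they are linearly independent on $\mathbb N$. Choose $K$ so that they are linearly independent on $Y$.

**Marked classes.** These form a set $Q$ indexed by $0,\dots,q$. For $1\le b\le q$, let $R_b(y)$ be $3^{by}$ scaled to have mean $1$ on $Y$. Let $R_0$ be the average of $R_1,\dots,R_q$. Define $\zeta_0=-q$ and $\zeta_1=\dots=\zeta_q=1$ on $Q$, and $\zeta=0$ on all other classes. Up to scale, $\sum_{b\in Q}\zeta_bR_b=0$ is the only linear relation among $P_1,P_2,P_3,R_0,\dots,R_q$.

For a logic class $a$ and $y\in Y$, set
$$\mathrm{cost}_a(y)=\begin{cases}1+y^2&\text{if $a$ is an anchor},\\1+50(K-y)&\text{if $a$ is node 1 of the public role},\\1&\text{otherwise.}\end{cases}$$
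Put $\kappa(j)=25+K+50Kj-25j^2$ and $B=1+\max_{j\in Y}\kappa(j)$. Define the symmetric matrix $H_0$ by

- $H_0(a,a')=2^B$ if $aa'$ is an edge of $\Gamma$;
- $H_0(a,y)=2^{B-\mathrm{cost}_a(y)}$ if $a$ is a logic class and $y\in Y$;
- $H_0(b,y)=R_b(y)$ if $b\in Q$ and $y\in Y$;
- $H_0=1$ on all remaining pairs.

Finally, let
$$H_\theta=H_0+\theta\zeta\zeta^{\mathsf T},\qquad 0\le\theta\le\theta_0,$$
where $\theta_0\le1/(2q^2)$ is a small positive rational. Take an anchor as class 1. Then all these matrices lie in $\mathcal H$ for a suitable $\beta$.

We will use three immediate facts. First, $H_0\zeta=0$. Second, every unmarked row, restricted to $Y$, is a positive multiple of $P_1$, $P_2$ or $P_3$, and all three occur. Third, every entry of $H_\theta$ that does not correspond to an edge of $\Gamma$ is at most $2^{B-1}$.

### 5.2 A change that $h+1$ labels cannot see

The *gadget* consists of an edge $uv$, together with $D$ *terminals* adjacent to $u$ and $D$ further terminals adjacent to $v$. The nodes $u,v$ take arbitrary classes $a,b$. The terminals take classes $y,z\in Y^D$. Put $\rho_a(y)=\prod_iH_0(a,y_i)$. For a positive function $g$, the *environment*, let $\mathbb G(H,g)$ be the law proportional to
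$$H(a,b)\,\rho_a(y)\,\rho_b(z)\,g(y,z).$$

**Proposition 5.1 (Invisible change).** There is a function $\gamma:Y^D\to\mathbb Q$ with the following property. Let
$$g_0=1,\qquad g_1(y,z)=1+\theta\gamma(y)\gamma(z).$$
For small $\theta_0$ and all $0\le\theta\le\theta_0$, the laws $\mathbb G(H_\theta,g_0)$ and $\mathbb G(H_0,g_1)$ agree on every set of at most $h+1$ nodes. Their likelihood ratio is $1+O(\theta)$.

### 5.3 Hiding a formula

Let $\varphi$ be a 3-CNF formula of length $\ell$, and let $\theta$ be a rational with at most $\ell$ bits. Let $N_0$ be the least common denominator of the values of $g_1$. For $s\in\{0,1\}$, define positive integers with $O(\ell)$ bits by
$$M_s(y,z)=N_0\,g_s(y,z)\,2^{\ell\left(s+\sum_i\kappa(y_i)+\sum_i\kappa(z_i)\right)}.\tag{3}$$
Call $(s,\tau,y,z,\omega)$ an *accepted input* if the following hold:

- Either $s=0$ and $\tau$ is the all-zero assignment, or $s=1$ and $\tau$ satisfies $\varphi$.
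- $y,z\in Y^D$, with each coordinate $j$ encoded as $1^j0^{K-j}$.
- $\omega$ is an integer with $0\le\omega<M_s(y,z)$.

**Lemma 5.2 (Private encoding).** For each fixed $t\ge1$, we can build in polynomial time a system $\Phi$ of constraints of the four kinds above, with these properties.

1. Every solution determines an accepted input. All accepted inputs extend to the same positive number of solutions, and a uniform extension can be sampled efficiently.
2. The public variables are the bits of $y$ and $z$. Every variable occurs in a constraint.
3. Fix $j\le t$ variables or constraints, where the value of a constraint is its tuple. There is a set of at most $j$ coordinates of $(y,z)$ such that the joint law of these values in a uniform extension depends on the input only through those coordinates.

Build a graph $\Gamma_\Phi$ as follows. Take a copy of the anchor graph and one node for each variable and each constraint of $\Phi$. For the $i$-th position of each constraint, add a node of role port $i$, adjacent to the constraint and to the variable in that position. Join every non-anchor node to the anchor pair of its role.

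**Lemma 5.3 (Roles are forced).** Homomorphisms $\Gamma_\Phi\to\Gamma$ correspond bijectively to pairs consisting of a solution of $\Phi$ and one of the two anchor maps $i\mapsto i$ and $i\mapsto26-i$. No two homomorphisms differ at exactly one node.

### 5.4 The hard graph

Let $L=|V(\Gamma_\Phi)|^2$. Since $\omega$ has at least $\ell$ bits, $L\ge\ell^2$. Replace each node of $\Gamma_\Phi$ by $L$ twins, called *hubs*, and each edge by a complete bipartite graph. Add one gadget. Join each terminal to $\ell$ twins of each anchor, and to $\ell$ twins of each of the $K$ public variables that encode its coordinate. Call the resulting graph $G_\varphi$. For large $\ell$, its only light edge is $uv$.

A labeling is *ideal* if twins have equal classes, these classes form a homomorphism to $\Gamma$, and each terminal has the class encoded by its public variables.

**Lemma 5.4 (Ideal labelings dominate).** Let $H\in\{H_0,H_\theta\}$ and let $\ell$ be large.

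1. A labeling of $G_\varphi$ drawn from $\mathbb P_H$ is ideal with probability $1-O(2^{-\ell})$.
2. Given that it is ideal and given $s$, the gadget has law $\mathbb G(H,g_s)$. Given also the accepted input and the gadget labels, the extension and the anchor map are uniform.
3. If $\varphi$ is satisfiable, an ideal labeling has $s=1$ with probability $1-O(2^{-\ell})$. Otherwise it has $s=0$.

Let $\mathbb I_0$ be $\mathbb P_{H_\theta}$ conditioned on an ideal labeling with $s=0$. For satisfiable $\varphi$, let $\mathbb I_1$ be $\mathbb P_{H_0}$ conditioned on an ideal labeling with $s=1$.

We can sample $\mathbb I_0$ without solving $\varphi$. We draw the gadget labels, then $\omega$, and then an extension and an anchor map. The next result says that a sparse view of this sample also passes for a view of $\mathbb I_1$.

**Proposition 5.5 (Simulation).** Let $t\ge h+1$ and let $\varphi$ be satisfiable. Then $\mathbb I_0$ and $\mathbb I_1$ agree on every set of at most $h+1$ nodes. On every set of at most $t$ nodes, their Kullback–Leibler divergence is at most $C\theta^2$.

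The reduction runs the estimator on $m$ disjoint copies of $G_\varphi$ labeled from $\mathbb I_0$. A correct estimator must answer close to $H_\theta$ if $\varphi$ is unsatisfiable, and close to $H_0$ if it is satisfiable. Appendix C.6 sets the parameters and completes the proof.

## 6 Conclusions

A sketch of constant size attains the best error exponent available to polynomial-time compatibility estimators, assuming $\mathsf{NP}\ne\mathsf{RP}$. That exponent is governed by half the degree plus two, whereas the statistical limit is governed by pairs of labels.

The lower bound has three limits of scope. Its number of classes depends on $h$, so smaller exponents may be possible for two classes. Its graphs contain hubs of degree up to $m^\varepsilon$, and we do not know the optimal exponent when *every* degree is at most $2h$. Finally, for an odd degree bound $2h-1\ge5$, our results only place the exponent between $h+1$ and $h+2$.

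## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

Let $\eta$ be the maximum. Since
$$\sum_b\nu_b\langle\delta,\nu+e_b\rangle=(\|\nu\|_1+1)\langle\delta,\nu\rangle,$$
we have $|\langle\delta,\nu\rangle|\le\eta$. Hence $|\delta_b|\le2\eta$ for every $b$. ∎

### A.2 Proof of Proposition 3.2

Condition on all labels except $x_u$, and let $p\ge c$ be the probability that $x_u=1$. The probability that $x_u=a$ is then $pe^{\langle r^*,\nu\rangle}$. With $\delta=r-r^*$, the conditional mean of $F_u(r)$ is
$$p\,e^{\langle r,\nu_S\rangle}\big(1-e^{-\langle\delta,\nu\rangle}\big)\,\nu .$$
This has norm at most $C\|\delta\|$, which gives the upper bound.

On a bounded interval, $s(1-e^{-s})\ge cs^2$. So the inner product of the displayed vector with $\delta$ is at least $c\langle\delta,\nu\rangle^2$. Given $\xi$, we have $\nu=\nu'+e_{x_v}$ with $\nu'$ fixed, and $x_v$ takes each class with probability at least $c$. Lemma 3.1 now gives $\langle\delta,\bar F(r)\rangle\ge c\|\delta\|^2$, and the lower bound follows. ∎

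## B Proofs for Section 4

### B.1 Proof of Proposition 4.1

Let $\delta$ be symmetric with $\delta(1,1)=0$ and rows $\delta_a$. Changing $(x_u,x_v)$ from $(1,b)$ to $(a,b)$ changes $\langle\delta,T\rangle$ by $\langle\delta_a-\delta_1,\nu'+e_b\rangle$, where $\nu'$ counts the classes of the other neighbors of $u$. By (1) and Lemma 3.1, some such change has size at least $\|\delta\|/4$. Conditional independence given $\xi$ yields $\mathrm{Var}\langle\delta,T\rangle\ge cm\|\delta\|^2$. This variance is the second derivative of $A$ in direction $\delta$, and the bound holds throughout the convex set $\log\mathcal H$.

Let $\mathcal L(J')=\langle J'-J,T\rangle-A(J')+A(J)$. By strong convexity,
$$\mathbb E\,e^{\mathcal L(J')/2}=\exp\Big(A\big(\tfrac{J+J'}2\big)-\tfrac{A(J)+A(J')}2\Big)\le e^{-cm\|J'-J\|^2}.$$
The grid has polynomially many points. By Markov's inequality and a union bound, with probability $0.95$ all of them satisfy
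$$\mathcal L(J')\le-cm\|J'-J\|^2+C\log n .$$

Given $x$, each edge's contribution to $\hat T$ has variance at most $f^{-2}$. Adjacent edges have covariance at most $f^{-1}$, and other pairs are independent. Hence $\|\hat T-T\|_1\le C\sqrt{|E|d}/f$ with probability $0.95$.

The grid point $J^\circ$ nearest to $J$ has $|\mathcal L(J^\circ)|\le2|E|/n^2\le1$. Also $\|\hat J-J^\circ\|\le2\|\hat J-J\|$. Comparing the objective at $\hat J$ and at $J^\circ$ gives
$$cm\|\hat J-J\|^2\le C\log n+2\|\hat J-J\|\,\|\hat T-T\|_1 ,$$
and the claim follows. ∎

### B.2 Proof of Proposition 4.3

The neighborhoods of the edges in $\mathcal M$ are disjoint. Given $\xi$, each $\hat C_\mu$ is therefore an average of $|\mathcal M|$ independent vectors, each with second moment at most $Cf^{-(h+2)}$. Moreover $\mathbb E[\hat F\mid\xi]=\bar F$. There is a constant number of coefficients, so
$$\eta:=\sup_{\|r\|\le8\beta}\|\hat F(r)-\bar F(r)\|\qquad\text{satisfies}\qquad\mathbb E\eta^2\le \frac{C}{mf^{h+2}}.$$
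All points examined lie in this box, because $\sum_i2\varrho_i\le8\beta$.

We claim that for every $i$, either $\|r_i-r^*\|\le\varrho_i$ or $\|\hat F(r_i)\|\le3\eta$. The first alternative holds for $i=0$. The second persists once it holds, since $r_i$ is a candidate in the next round.

Suppose the first alternative holds at step $i$. Some candidate lies within $c_1\varrho_i/(4C_1)$ of $r^*$, so Proposition 3.2 gives
$$\|\hat F(r_{i+1})\|\le c_1\varrho_i/4+\eta.$$
If $\eta\ge c_1\varrho_i/8$, this is at most $3\eta$. Otherwise,
$$\|r_{i+1}-r^*\|\le\varrho_i/4+2\eta/c_1\le\varrho_{i+1}.$$
This proves the claim. The final error is thus at most $\max\{2\beta/n,\,4\eta/c_1\}$, and (1) completes the proof. ∎

## C Proofs for Section 5

### C.1 Proof of Proposition 5.1

Let $V_j$ be the span of the functions on $Y^D$ that depend on at most $j$ coordinates, with $V_{-1}=\{0\}$. For a function $P$ on $Y$, write $P^{\otimes D}(y)=\prod_iP(y_i)$. We use the following fact about linear functionals $\lambda_1,\dots,\lambda_D$ on $\mathbb R^Y$.

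(∗) If $\lambda_i(P)=0$ for more than $j$ indices $i$, then $\bigotimes_i\lambda_i$ vanishes on $P^{\otimes D}V_j$.

Indeed, a function of $j$ coordinates ignores one of these indices.

**Claim.** If $\sum_a\rho_a(\psi_a+\psi)=0$, with $\psi\in V_h$ and all $\psi_a\in V_{h-1}$, then $\psi_b+\psi=0$ for every $b\in Q$.

Grouping proportional rows turns the hypothesis into
$$\sum_{p=1}^3P_p^{\otimes D}\chi_p+\sum_{b\in Q}R_b^{\otimes D}\phi_b=0.\tag{4}$$
Here $\phi_b=\psi_b+\psi$, and each $\chi_p$ is a positive multiple of $\psi$ plus an element of $V_{h-1}$.

*Step 1: $\psi\in V_{h-1}$.* Extend $\{1\}\cup\mathcal F_1\cup\mathcal F_2\cup\mathcal F_3$ to a basis of $\mathbb R^Y$. The space $V_j$ is spanned by the product basis elements with at most $j$ factors different from $1$. Let $\Lambda=\bigotimes\lambda_i$ be the coordinate functional of a product basis element with exactly $h$ such factors. It suffices to show that $\Lambda(\psi)=0$.

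The $D-h=h-1$ factors of $\Lambda$ that are dual to $1$ vanish on all three families. Each of the other $h\ge2$ factors is nonzero on at most one family. Pick two of these factors, and pick $p$ such that both vanish on $\mathcal F_p$. Then at least $h+1$ factors vanish on $\mathcal F_p$.

Divide (4) by $P_p^{\otimes D}$ and apply $\Lambda$. Every other row, divided by $P_p$, lies in the span of $\mathcal F_p$, so its term vanishes by (∗). Thus $\Lambda(\chi_p)=0$. Since $\Lambda$ vanishes on $V_{h-1}$, we get $\Lambda(\psi)=0$.

*Step 2: $\phi_b=0$.* All $\chi_p$ and $\phi_b$ now lie in $V_{h-1}$. Suppose that $\phi_b\in V_j\setminus V_{j-1}$ for some $b\in Q$ and $0\le j\le h-1$.

Consider a set $I$ of $j$ indices, and functionals with $\lambda_i(R_b)=0$ for $i\in I$ and $\lambda_i(R_b)=1$ for $i\notin I$. Write $\phi_b$ as a sum of functions of $j$ coordinates. Only the summand on the coordinates $I$ contributes to
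$$\Big(\bigotimes_i\lambda_i\Big)\big(R_b^{\otimes D}\phi_b\big).\tag{5}$$
So (5) does not depend on the choice of the functionals outside $I$. Since $R_b>0$ and $\phi_b\notin V_{j-1}$, we can choose $I$ and $(\lambda_i)_{i\in I}$ so that (5) is nonzero.

If $j\ge1$, fix $i_0\in I$. As $\lambda$ varies, the vectors $(\lambda(R_{b'}))_{b'\in Q}$ fill the hyperplane $\zeta^\perp$ in $\mathbb R^Q$, and $\zeta$ has no zero entry on $Q$. Hence $\lambda_{i_0}$ is a sum of functionals that each vanish on $R_b$ and on all but at most two marked rows. Replace $\lambda_{i_0}$ by a summand that keeps (5) nonzero. Call the marked rows on which it is nonzero *exceptional*. If $j=0$, there are no exceptional rows.

Since $q-2=D$, we can assign distinct non-exceptional classes $b_i\in Q\setminus\{b\}$ to the indices $i\notin I$. Once $R_{b_i}$ is removed, the rows in (4) are linearly independent. So we may choose $\lambda_i$ with $\lambda_i(R_b)=1$ that vanishes on all rows other than $R_b$ and $R_{b_i}$.

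Now count the factors that vanish on a given row other than $R_b$.

- If the row is not among the $R_{b_i}$, there are at least $D-j\ge h$.
- If the row is $R_{b_i}$ and $j\ge1$, there are at least $(D-j-1)+1\ge h$, counting $\lambda_{i_0}$.
- If the row is $R_{b_i}$ and $j=0$, there are at least $D-1\ge h$.

By (∗), applying $\bigotimes\lambda_i$ to (4) leaves only the nonzero term (5). This contradiction proves the claim.

*Step 3: construction of $\gamma$.* Put $U(a,y)=\zeta_a\rho_a(y)$ and $U'(a,y)=\gamma(y)\rho_a(y)$. We require:

(i) For every $a$, the function $U(a,\cdot)-U'(a,\cdot)$ is orthogonal to $V_{h-1}$.

(ii) The function $\sum_a\big(U(a,\cdot)-U'(a,\cdot)\big)$ is orthogonal to $V_h$.

These conditions prescribe that the inner product of $\gamma$ with $\sum_a\rho_a(\psi_a+\psi)$ is $\sum_a\zeta_a\sum_y\rho_a(\psi_a+\psi)$, for all $\psi_a\in V_{h-1}$ and $\psi\in V_h$. By the claim, the prescribed value is zero whenever the function is zero. So the linear system is consistent. Its coefficients are rational, so it has a rational solution $\gamma$. Choose $\theta_0$ with $\theta_0\|\gamma\|^2\le1/2$.

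*Step 4: the marginals.* We have $H_\theta(a,b)=H_0(a,b)(1+\theta\zeta_a\zeta_b)$. The two unnormalized laws therefore differ by
$$\theta H_0(a,b)\big[U(a,y)U(b,z)-U'(a,y)U'(b,z)\big].$$
Fix at most $h+1$ observed nodes. By symmetry, assume that the side of $v$ contains at most half of them, and hence at most $h-1$. Sum over the unobserved coordinates of $z$. By (i), $U(b,z)$ and $U'(b,z)$ then become the same function $\bar U$, which vanishes unless $b\in Q$. It remains to sum
$$H_0(a,b)\,\big(U(a,y)-U'(a,y)\big)\,\bar U$$
over the other unobserved labels. There are three cases.

- *Nothing is observed on the side of $v$.* Then $\bar U=\zeta_b|Y|^D$, since each $R_b$ has mean $1$. The sum over $b$ vanishes because $H_0\zeta=0$.
- *At most $h-1$ coordinates of $y$ are observed.* The sum over the other coordinates vanishes by (i).
- *Neither holds.* Then exactly $h$ coordinates of $y$ are observed, and $u$ is not. Fix $b\in Q$. For $a\notin Y$ we have $H_0(a,b)=1$. For $a\in Y$, the difference $U-U'=-\gamma(y)$ does not depend on $a$, and $H_0(a,b)$ has mean $1$ over $a\in Y$. So the factor $H_0(a,b)$ can be dropped from the sum over $a$, and (ii) applies.

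Observing no nodes shows that the two normalizing constants are equal. The marginals therefore agree, and the likelihood ratio is $(1+\theta\zeta_a\zeta_b)/g_1(y,z)=1+O(\theta)$. ∎

### C.2 Proof of Lemma 5.2

A circuit of size polynomial in $\ell$ that reads all its input bits recognizes the accepted inputs. Introduce one variable per gate. This gives equations of degree at most two over $\mathbb F_2$, whose solutions correspond bijectively to accepted inputs. Add a public copy of each bit of $y,z$, with an equation equating it to the original.

Replace each non-public variable by a sum of $2t+1$ *shares*, and expand. Every equation now says that a sum of *terms* equals a constant. A term is a public bit, a share, or a product of two shares. Give each product its own variable. Then check each equation in three stages:

1. Write each term as a sum of $t+1$ new *pieces*.
2. For each index $i$, add up the $i$-th pieces of all its terms. This is *row* $i$.
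3. Add up the $t+1$ row totals, and require the result to equal the constant.

Implement all sums by chains of binary additions with new variables. All variables other than the public bits have the secret role. An extension of an accepted input is specified by $2t$ free bits per shared variable and $t$ free bits per term. This proves properties 1 and 2.

For property 3, form three kinds of groups of variables. A *term group* contains the shares or public bit of one term, its value, its pieces, and their partial sums. A *row group* contains the pieces and partial sums of one row. A *total group* contains the row totals of one equation and their partial sums. Each variable lies in a group, and so does the whole tuple of each constraint. Thus $j\le t$ chosen groups cover the values in question.

These groups contain at most $j$ public bits and at most $2t$ shares. Those shares are independent and uniform, whatever the input. Some index $i^*$ is not the index of any chosen row group. All pieces with index other than $i^*$ are independent and uniform, and they are independent of the shares.

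These shares, pieces and public bits determine every chosen group. In a chosen term group, piece $i^*$ is the value of the term minus its other pieces. In a total group, total $i^*$ is the constant minus the other totals. So the joint law depends on the input only through at most $j$ public bits. ∎

### C.3 Proof of Lemma 5.3

The anchor graph is not 3-colorable. Indeed, a 3-coloring would have period 3 and would give $1$ and $25$ the same color.

Deleting any node $i$ makes it 3-colorable. This is clear for $i\in\{1,25\}$. Otherwise two 3-colorable intervals remain, joined by the edges $\{i-1,i+1\}$ and $\{1,25\}$. Each of these edges rules out only two of the six color permutations of one interval. It follows that every endomorphism of the anchor graph is surjective, and hence an automorphism.

The edge $\{1,25\}$ is the only one that lies in no triangle. After composing with the reflection if necessary, an automorphism therefore fixes $1$ and $25$. It then fixes $2$ and $3$, which have different degrees. Inductively it fixes $i+2$, the only common neighbor of $i$ and $i+1$ other than $i-1$. So the identity and the reflection are the only automorphisms.

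Every anchor lies in a triangle, but no other node of $\Gamma$ does. This is because the non-anchor nodes induce a bipartite graph, adjacent ones have disjoint anchor pairs, and no anchor pair is an edge. A homomorphism $\Gamma_\Phi\to\Gamma$ thus maps anchors to anchors, by the identity or the reflection. Both maps preserve each anchor pair.

The common neighbors of an anchor pair in $\Gamma$ are exactly the nodes of its role. So every node is mapped into its own role, and the port edges express precisely the constraints of $\Phi$.

Finally, a port is determined by its variable, a variable by any of its ports, and a constraint by its ports. The two anchor maps differ at more than one node. Hence no single node can be changed on its own. ∎

### C.4 Proof of Lemma 5.4

Divide the potential of every edge with a hub endpoint by $2^B$. These factors are now at most $1$. Call an edge between hubs *violated* if its two classes are not adjacent in $\Gamma$. Its factor is then at most $1/2$. The remaining edges belong to the gadget, and their product lies between two positive constants.

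There are $L^{3/2}$ hubs. The hub labelings with at least $(L/2k)^2$ violated edges have total weight at most
$$k^{L^{3/2}}2^{-(L/2k)^2}\le2^{-L}.$$

Consider any other hub labeling. Call a class *frequent* at a node of $\Gamma_\Phi$ if at least $L/2k$ of its twins have that class. Every node has a frequent class, and every selection of frequent classes is a homomorphism. By Lemma 5.3, each node therefore has exactly one frequent class, which is held by more than $L/2$ of its twins. Let $\sigma$ be the resulting homomorphism.

Again by Lemma 5.3, a twin that deviates from $\sigma$ conflicts with the $\sigma$-class of some neighbor. It thus has at least $L/2$ violated edges to non-deviating twins. For each $\sigma$, the hub labelings with at least one deviation have total weight at most
$$(1+k2^{-L/2})^{L^{3/2}}-1\le2^{-L/4}.$$
Summing over the gadget labels multiplies both bounds by at most a constant.

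Now suppose that the hubs follow a homomorphism, and that the public bits of some terminal encode $j$. If the terminal has class $y\in Y$, its edges to hubs contribute $2^{-\ell W}$, where
$$W=25(1+y^2)+K+50j(K-y)=25(y-j)^2+\kappa(j).$$
Any class outside $Y$ has entry $1$ with some anchor, so it contributes at most $2^{-\ell B}\le2^{-\ell(\kappa(j)+1)}$. The terminal therefore has class $j$ with probability $1-O(2^{-\ell})$.

Each homomorphism extends to an ideal labeling of weight at least $c2^{-2DB\ell}$, and at least one homomorphism exists. Since $L\ge\ell^2$, the hub labelings bounded above have probability $O(2^{-\ell})$. This proves part 1.

An ideal labeling has weight
$$2^{-\ell(\sum_i\kappa(y_i)+\sum_i\kappa(z_i))}H(a,b)\rho_a(y)\rho_b(z).$$
This does not depend on the extension or the anchor map. Summing over them and over $\omega$, and using (3), gives $(s,\tau,a,b,y,z)$ a weight proportional to
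$$2^{\ell s}\,g_s(y,z)\,H(a,b)\,\rho_a(y)\,\rho_b(z).$$
Since $1/2\le g_s\le3/2$ and only one $\tau$ goes with $s=0$, parts 2 and 3 follow. ∎

### C.5 Proof of Proposition 5.5

In an ideal labeling, the class of a hub is determined by the anchor map and the value of at most one variable or constraint. Fix a set of $j\le t$ nodes. By Lemmas 5.2 and 5.4, their labels are obtained from the labels of at most $j$ gadget nodes by a random map that is the same under $\mathbb I_0$ and $\mathbb I_1$. The two gadget laws are $\mathbb G(H_\theta,g_0)$ and $\mathbb G(H_0,g_1)$.

Proposition 5.1 gives equality for $j\le h+1$. It also bounds the $\chi^2$-divergence of the gadget laws, and hence their Kullback–Leibler divergence, by $C\theta^2$. The data processing inequality gives the second statement. ∎

### C.6 Proof of Theorem 1.3(b)

Take $c=\theta_0/4$, and suppose that an estimator as in the statement exists. Fix an integer $t\ge\max\{h+1,2/\alpha\}$. For large $\ell$, the graph $G_\varphi$ has $N\le\ell^{A_0}$ nodes, where the constant $A_0$ does not depend on $\theta$. Choose an integer $A_1$ with
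$$A_0/A_1<\min\{\alpha/2,\ \varepsilon/(h+2)\},$$
and set
$$m=\ell^{A_1},\qquad f=m^{-\alpha},\qquad\theta=\theta_0\min\{1,\;m^{-\varepsilon}(mf^{h+2})^{-1/2}\}.$$
If $A_1$ is sufficiently divisible, then $f$ and $\theta$ are rationals with $O(\log\ell)$ bits.

Let $G$ consist of $m$ disjoint copies of $G_\varphi$. It has exactly $m$ light edges, with disjoint neighborhoods, and it is $\varepsilon$-sparse. Label the copies independently from $\mathbb I_0$, reveal each label with probability $f$, and run the estimator. This takes time polynomial in $\ell$, with exponentially small sampling error.

If $\varphi$ is unsatisfiable, Lemma 5.4 shows that the simulated data are within total variation distance $O(m2^{-\ell})=o(1)$ of true data from $H_\theta$.

If $\varphi$ is satisfiable, true data from $H_0$ are likewise within $o(1)$ of data generated from $\mathbb I_1$. To compare these with the simulated data, condition on the set of revealed nodes, which has the same law in both. The probability that some copy has more than $t$ revealed nodes is at most
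$$m(Nf)^{t+1}\le m^{1-\alpha(t+1)/2}=o(1).$$
Outside this event, Proposition 5.5 bounds the conditional divergence by $C\theta^2X$, where $X$ counts the copies with at least $h+2$ revealed nodes. Moreover,
$$\theta^2\,\mathbb EX\le\theta^2m(Nf)^{h+2}\le m^{-2\varepsilon}N^{h+2}=o(1).$$
By Pinsker's inequality, the simulated data are within $o(1)$ of true data from $H_0$.

With probability $2/3-o(1)$, the output $\log\hat H$ is therefore within $\theta/4$ of $\log H_\theta$ in the unsatisfiable case, and within $\theta/4$ of $\log H_0$ in the satisfiable case. Since
$$\|\log H_\theta-\log H_0\|\ge\log(1+\theta)>\theta/2,$$
the output decides 3-SAT with bounded error. Thus $\mathsf{NP}\subseteq\mathsf{BPP}$, and self-reducibility of 3-SAT gives $\mathsf{NP}=\mathsf{RP}$. ∎
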